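\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\square$\par\medskip}

\title{Block Coders with Nearly Minimal Redundancy\\ and Linear Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that nearly optimal block coding takes only a constant number of bit
operations per symbol. For every uniquely decodable code on $n$-bit blocks and
every fixed $c$, there is a prefix code with encoding and decoding circuits of
size $O(n)$ whose average length is at most $n^{-c}$ bits larger, for all binary
memoryless sources at once. This applies to Huffman codes and to minimax
universal codes. More generally, an excess of $\varepsilon$ bits costs
$\Theta(n+n\log(1/\varepsilon)/\log n)$ gates for the hardest code, provided that
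$\log(1/\varepsilon)$ is at most a small power of $n$.

The main tool is an almost exact enumeration of the words of a given weight,
which takes $O(n)$ gates, or $O(n)$ steps of a multitape Turing machine.
In both models we also obtain linear-cost coders that come within a constant
number of bits of the sample-based Krichevsky--Trofimov code, for samples of
polynomial length, and of the minimax code for Markov sources of fixed order and
alphabet. The results are asymptotic, and the constants in the cost bounds are large.
\end{abstract}

\section{Introduction}
An entropy coder is judged by its redundancy and by the work it spends on each
symbol, and known designs trade one for the other. Fixed-precision adaptive
coders, such as the Q-coder~\cite{QCoder} and CABAC~\cite{CABAC}, do a constant
amount of work per bit, but their redundancy per bit does not tend to zero.
Huffman block codes, and arithmetic codes of growing precision, lose only $O(1)$
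bits on $n$ symbols of a known source. However, the number of bit operations
that they spend per symbol grows with $n$.

Reznik~\cite{Reznik} proposed arrays of Huffman block codes as a low-complexity
alternative to adaptive arithmetic coding. His coder describes a block by its
weight and by its index among the blocks of that weight. The codeword is then
obtained from a table of $O(n^2)$ bits. The expensive part is the index, which is
either read from a table with $2^n$ entries or computed with about $n^2$ bit
operations. This confines the method to short blocks.

In this paper we show that asymptotically there is almost no trade-off. On binary
memoryless sources, the average length of any block code can be matched to
within $n^{-c}$ bits by Boolean circuits of size $O(n)$, with all tables counted
in the size. To our knowledge, linear bit complexity was not previously known
even for redundancy $O(\log n)$ per block and a general known memoryless source.

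The idea is to apply the description by group, subgroup and index recursively,
along a binary tree. A node that covers $m$ symbols works only on a label of
$O(\log m)$ bits, and it loses nothing. The work therefore decreases
geometrically with the height. Rounding starts only when so few nodes remain
that high precision is cheap.

The paper is organized as follows. Section~2 defines the coding problems and the
cost models. Section~3 reviews known results and states our theorems.
Sections~4 and~5 construct the coders and prove Theorems~1, 3 and~4, and
Section~6 discusses limitations. Appendix~A proves Theorem~2, and Appendix~B
constructs a routing circuit used throughout.

\section{Background Information}
Logarithms are binary, and $[N]=\{0,\ldots,N-1\}$. The {\em weight\/} of a binary
word is its number of ones, and the {\em group\/} $W_{n,k}$ is the set of $n$-bit
words of weight $k$. For a uniquely decodable code $\phi$ on $\{0,1\}^n$, let
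$\bar\ell_k(\phi)$ be the mean of $|\phi(w)|$ over $W_{n,k}$. If a memoryless source
produces ones with probability $p$ and has entropy $H(p)$, the
{\em average redundancy\/} of $\phi$ is
\begin{equation}
R_\phi(n,p)=\frac1n\sum_{k=0}^n\binom nk p^k(1-p)^{n-k}\,\bar\ell_k(\phi)-H(p).
\label{eq:R}
\end{equation}

When $p$ is unknown, one can use the Krichevsky--Trofimov estimates~\cite{KT}
\begin{equation*}
P_{KT}(w)=\frac{\Gamma(k+1/2)\,\Gamma(n-k+1/2)}{\pi\,\Gamma(n+1)},\qquad
P_{KT}(w|u)=\frac{P_{KT}(uw)}{P_{KT}(u)}.
\end{equation*}
Here $w\in W_{n,k}$, and $u$ is a {\em sample\/} known to both parties. Only its
length $t$ and its weight $s$ matter.

We also consider {\em finite-state sources}. Fix a deterministic automaton with
$r$ states, an initial state, and an alphabet of $\sigma\geqslant2$ letters. In state
$x$ the source produces the letter $y$ with probability $\theta(y|x)$, and the
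automaton then moves to its next state. We write $P_\theta(w)$ for the probability
of $w$. Memoryless sources and Markov chains of fixed order are special cases.

We measure cost in two models. A {\em circuit\/} consists of Boolean gates of
fan-in at most two, and its size counts inputs, gates and outputs. We call it
{\em shallow\/} if its depth is $\log^{O(1)}n$. A {\em machine\/} is a deterministic
multitape Turing machine, the same for all $n$. It is given $n$ and has no
precomputed data. All costs are worst-case. A computation of $T$ machine steps
can be turned into a circuit of size $O(T\log T)$~\cite{PF}. Because of the
logarithm, we treat the two models separately, and our machines and circuits
may order their output bits differently.

An {\em encoder\/} for a prefix code $\psi$ outputs $\psi(w)$, left-justified, and its
length. A {\em decoder\/} receives $\psi(w)$ followed by arbitrary bits, and outputs
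$w$ and $|\psi(w)|$.

On $N$ bits, the following operations take $O(N)$ gates and depth $O(\log N)$:
addition, comparison, counting ones, locating the leading one, and writing a
number $\leqslant N$ in unary (see~\cite{Wegener}). A field of $b$ bits can be extracted
from a variable position with $O(N+b\log N)$ gates. To do so, apply the binary
digits of the position from the highest down, keeping windows of $2^i+b$ bits.
Placing a field is the reverse process. We never shift a long string by a
variable amount, since no linear-size circuit for this is known.

In the proofs we assume that $n$ is sufficiently large. The remaining values of
$n$ are handled by exhaustive tables.

\section{Complexity of Block Codes}
The lexicographic index of a word in $W_{n,k}$ is a sum of binomial
coefficients~\cite{Cover}. Ryabko~\cite{Ryabko} showed how to compute and invert
it with $n\log^{O(1)}n$ bit operations. A small amount of redundancy can be traded
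for speed by finite-precision arithmetic coding~\cite{Rissanen}, floating-point
enumeration~\cite{Immink,TER}, or spill-over representations~\cite{Patrascu}.
For $O(1)$ redundancy per block, these methods operate on words of
$\Omega(\log n)$ bits. They can run in linear time if word arithmetic and memory
access are charged at unit cost, but this does not give linear bounds in our
models. Recently Garivier~\cite{Garivier} used Peres's extractor to split a word
into fair bits and a sparse residual, so that only the residual needs a coder.
The cost bound given there for the transform is $O(n\log n)$ bit operations.

Our first result is an enumeration that has linear cost and is almost exact.

\begin{theorem}\label{thm:enum}
There is an absolute constant $0<\delta<1/2$ with the following property. For all
$0\leqslant k\leqslant n$ there are integers $N^-_{n,k}$, $N^+_{n,k}$ with
\begin{equation*}
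\bigl(1-2^{-n^\delta}\bigr)\binom nk\leqslant N^-_{n,k}\leqslant\binom nk\leqslant
N^+_{n,k}\leqslant\bigl(1+2^{-n^\delta}\bigr)\binom nk ,
\end{equation*}
and injections $J:W_{n,k}\to[N^+_{n,k}]$ and $D:[N^-_{n,k}]\to W_{n,k}$, such that
$J$, $D$ and their left inverses are computed by shallow circuits of size $O(n)$
that take $k$ as an input. The same holds for machines making $O(n)$ steps.
\end{theorem}

The map $J$ is used for compression. The map $D$ solves the converse problem
of writing data as a word of prescribed weight.

The next theorem determines the cost of matching an arbitrary block code.

\begin{theorem}\label{thm:any}
Let $n$ be sufficiently large and $2^{-n^{\delta/2}}\leqslant\varepsilon\leqslant1/2$.
For every uniquely decodable code $\phi$ on $\{0,1\}^n$ there is a prefix code
$\psi$ with
\begin{equation}
\bar\ell_k(\psi)\leqslant\bar\ell_k(\phi)+\varepsilon\qquad(k=0,\ldots,n),
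\label{eq:match}
\end{equation}
whose encoder and decoder are shallow circuits of size
\begin{equation}
O\left(n+\frac{n\log(1/\varepsilon)}{\log n}\right). \label{eq:size}
\end{equation}
The implied constant is absolute. Conversely, there is a code $\phi$ for which
every prefix code satisfying (\ref{eq:match}) needs an encoding circuit whose
size is at least of this order.
\end{theorem}

By (\ref{eq:R}), condition (\ref{eq:match}) gives
$R_\psi(n,p)\leqslant R_\phi(n,p)+\varepsilon/n$ for all $p$. With
$\varepsilon=n^{-c}$ and $c$ fixed, the size is $O(n)$. We can take for $\phi$ the
Huffman code of a known source, a minimax universal code, or any one of the
context codes in~\cite{Reznik}. Thus linear-size circuits attain even the bounded,
possibly oscillating part of the optimal redundancy that comes from integer
code lengths.

The circuits of Theorem~\ref{thm:any} depend on $\phi$. If a few more bits are
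allowed, a single coder serves all contexts.

\begin{theorem}\label{thm:adapt}
Fix $c$. For $0\leqslant s\leqslant t\leqslant n^c$ there are prefix codes $\psi_{t,s}$ on
$\{0,1\}^n$ such that
\begin{equation*}
|\psi_{t,s}(w)|\leqslant-\log P_{KT}(w|u)+4
\end{equation*}
for all $w$ and all $u\in W_{t,s}$. They are encoded and decoded by one pair of
shallow circuits of size $O(n)$, with $(t,s)$ as an additional input. The same
holds for machines making $O(n)$ steps.
\end{theorem}

For fixed $0<p<1$ and $n,t\to\infty$, these codes have the redundancy
$\frac1n\{\frac12\log\frac{n+t}{t}+O(1)\}$ found in~\cite{KT,Reznik}.

The method extends to larger alphabets and to sources with memory.

\begin{theorem}\label{thm:fs}
Fix an automaton with $r$ states and $\sigma$ letters. On words of length $n$ there
are prefix codes $\psi_\theta$, one for each $\theta$, and a prefix code $\psi$, such
that for every $w$
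\begin{align}
|\psi_\theta(w)|&\leqslant-\log P_\theta(w)+3, \label{eq:known}\\
|\psi(w)|&\leqslant-\log\max_\theta P_\theta(w)+\frac{r(\sigma-1)}2\log n+O(1).
\label{eq:univ}
\end{align}
Their encoders and decoders are circuits of size $O(n)$. The same holds for
machines making $O(n)$ steps, where for (\ref{eq:known}) the machine is given
$\theta$ to within $n^{-4}$. The constants depend only on the automaton.
\end{theorem}

For Markov chains of fixed order, (\ref{eq:univ}) is the minimax bound up to its
$O(1)$ term~\cite{JS}.

\section{Efficient Splitting of Words into Labels and Raw Bits}
Fix an automaton. The {\em type\/} of a word lists, for every starting state, the
final state and the number of times each letter is read in each state. The type
of a concatenation is determined by the types of its parts. For a word of length
$m\geqslant2$, the type takes $O(\log m)$ bits. With one state and two letters, it is
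just the length and the weight.

We will divide the words of each type into sets whose sizes are powers of two.
The position of a word in such a set can be written as raw bits with no loss.
This is the principle of Elias's random bit extractor~\cite{Elias}. Blume-Kohout,
Croke and Gottesman~\cite{BCG} maintain such a division in a stream, updating
the length, the weight and the number of emitted bits after every symbol. We
use labels of the same kind but combine them along a balanced tree, so that
long labels are touched rarely.

\subsection{Labels}
To each word $w$ of length at most $2^h$ we assign an {\em $h$-label\/} $a$. The label
determines the type of $w$ and has a {\em dimension\/} $\dim a$. The $0$-label of a
word is the word itself, and its dimension is $0$.

For $h\geqslant1$ write $w=w'w''$ with $|w'|=\min(|w|,2^{h-1})$. We regard $w$ as a
{\em node\/} of height $h$ with children $w'$ and $w''$. Let $a'$, $a''$ be their
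$(h-1)$-labels. Collect all pairs $(a',a'')$ that arise in this way into lists,
according to the type $\tau$ of $w$ and the sum $\ell=\dim a'+\dim a''$. Order each
list lexicographically. Cut it into consecutive {\em subgroups\/} of distinct sizes
$2^i$, following the binary expansion of its length.

If $(a',a'')$ falls into the subgroup of size $2^i$, we set
\begin{equation*}
a=(\tau,\ell,i),\qquad \dim a=\ell+i .
\end{equation*}
The node then {\em emits\/} the $i$-bit position of the pair in this subgroup.
Table~\ref{tab:ex} gives an example.

\begin{table}[ht]
\begin{center}
\caption{The $2$-labels of $4$-bit words, for a memoryless source. The symbol $*$
is the common $1$-label of $01$ and $10$, which has dimension $1$.}\label{tab:ex}
\vspace{0.05in}
\begin{tabular}{|c|c|l|c|c|}\hline
Weight & $\ell$ & Pairs $(a',a'')$ & $i$ & Number of words\\ \hline
0 & 0 & $(00,00)$ & 0 & 1\\
1 & 1 & $(00,*)$, $(*,00)$ & 1 & 4\\
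2 & 0 & $(00,11)$, $(11,00)$ & 1 & 2\\
2 & 2 & $(*,*)$ & 0 & 4\\
3 & 1 & $(*,11)$, $(11,*)$ & 1 & 4\\
4 & 0 & $(11,11)$ & 0 & 1\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{lemma}\label{lem:labels}
Exactly $2^{\dim a}$ words have the $h$-label $a$, and the tree of each of them
emits $\dim a$ bits in total. For $h\geqslant1$, a label and the string emitted by a
node of height $h$ have $O(h)$ bits. The label determines the length of this
string, and the two together determine the labels of the children. The tables
of this correspondence, for all heights up to $h$, can be built in $2^{O(h)}$ steps.
\end{lemma}

\begin{proof}
By induction, each of the $2^i$ pairs in the subgroup accounts for $2^\ell$ words,
and the subtrees of the children emit $\ell$ bits. This proves the first
statement. It follows that $\ell+i\leqslant2^h\log\sigma$, so a label has $O(h)$ bits.
Hence there are $2^{O(h)}$ pairs at height $h$, and $i=O(h)$. A label names a
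subgroup, and the emitted string names a pair in it. The tables are built by
listing and sorting the pairs.
\end{proof}

\subsection{Table Lookups and Packing of Bits}
Neither model has random access. We use the standard remedy of answering many
queries together by sorting.

\begin{lemma}\label{lem:lookup}
Suppose we are given a table of $T$ records of $b$ bits with distinct keys, and
$Q$ query keys. We can attach to every query the record with the largest key not
exceeding it, using $O((Q+T)b^3)$ gates and depth $O(b^3)$, or $O((Q+T)b^3)$ steps.
\end{lemma}

\begin{proof}
Note that $\log T\leqslant b$. Divide the queries into batches of at most $T$, and tag
each query with its position in its batch. Sort each batch together with a copy
of the table, with records first in case of ties. Copy each record to the
queries that follow it by a prefix computation, and sort back by the tags.
A circuit uses Batcher's network~\cite{Batcher}, with $O(T\log^2T)$ comparators and
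depth $O(\log^2T)$. A machine uses merge sort.
\end{proof}

The emitted strings have variable lengths and must be joined without gaps.
A machine simply copies them. A circuit may put the bits in any order that the
decoder can reproduce, and we use this freedom.

\begin{lemma}\label{lem:route}
There is a circuit of size $O(N)$ and depth $O(\log^2N)$ that, given the indicator
vectors of sets $A,B\subseteq[N]$ of equal size, moves one data bit from each
position in $A$ to a position in $B$. The bijection used depends only on $A$ and
$B$. A second such circuit moves data along the inverse bijection.
\end{lemma}

This is the routing problem for superconcentrators~\cite{Pippenger}. The circuits
given for it in~\cite{ALS,KK} have an extra factor of at least $\log^*N$ in their
size bounds. We cannot afford this factor, so a proof of Lemma~\ref{lem:route} is
included in Appendix~B.

\begin{lemma}\label{lem:pack}
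Let $X_1,\ldots,X_g$ be bit arrays of fixed sizes in which some cells are marked.
Let $L_j$ be the total size of $X_1,\ldots,X_j$. The marked bits can be packed
into a string $Y$ without gaps at cost $O(\sum_jL_j)$. They can be unpacked at the
same cost from $Y$ followed by arbitrary bits, even if the marks of $X_j$ become
known only after $X_1,\ldots,X_{j-1}$ are unpacked. The circuit depth is
$O(g\log^2L_g)$. In both models, $M$ instances can be processed side by side at
$M$ times the cost.
\end{lemma}

\begin{proof}
Let $e_j$ be the number of marks in $X_1,\ldots,X_j$. The marked bits of $X_j$ go
to the positions $e_{j-1}+1,\ldots,e_j$ of $Y$. Since $e_j\leqslant L_j$, a circuit
computes the indicator vector of these positions and applies
Lemma~\ref{lem:route}, in either direction, with $O(L_j)$ gates. When packing, the
results for different $j$ are combined by OR gates.

A machine makes one copying pass for each $j$, over a list holding the first
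$L_j$ positions of every instance of $Y$. For unpacking, these lists are
prepared in advance, each from the next longer one, and kept on a stack.
\end{proof}

\subsection{Cost of the Splitting}
Let $h_0=\lfloor\alpha\log n\rfloor$. We call words of length at most $2^{h_0}$
{\em segments}.

\begin{lemma}\label{lem:split}
Let $\alpha>0$ be a sufficiently small constant, depending on the automaton. Then
there are at most $n$ labels of height $h_0$. For each such label $a$ there is a
bijection $Y$ from the segments with label $a$ onto $\{0,1\}^{\dim a}$. Given
$O(n2^{-h_0})$ segments, all their pairs $(a,Y)$ can be computed by a shallow
circuit of size $O(n)$, or in $O(n)$ steps. The segments can be recovered from
these pairs at the same cost.
\end{lemma}

\begin{proof}
Choose $\alpha$ so that the tables of Lemma~\ref{lem:labels} are built in at most
$\sqrt n$ steps. Process all nodes of one height together by
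Lemma~\ref{lem:lookup}. The total cost is
\begin{equation*}
\sum_{h=1}^{h_0}O\left((n2^{-h}+\sqrt n)\,h^3\right)=O(n).
\end{equation*}

Within a segment, the strings emitted at height $h$ occupy marked cells of an
array of size $O(h2^{h_0-h})$. Let $Y$ be the result of packing these arrays in
order of decreasing height. The arrays of height at least $h$ have total size
$O(h2^{h_0-h})$. So Lemma~\ref{lem:pack} costs $O(2^{h_0})$ per segment.

The inverse works downwards. The labels at height $h$ give the marks, unpacking
gives the emitted strings, and a lookup gives the labels at height $h-1$. Thus
$Y$ is injective on the $2^{\dim a}$ segments with label $a$. Its values have
$\dim a$ bits, so it is a bijection.
\end{proof}

\section{Design of Linear-Complexity Coders}
After the splitting, only $O(n^{1-\alpha})$ labels remain to be coded. We can
therefore spend a small power of $n$ on each of them.

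\subsection{Enumerative Coder}
Here we prove Theorem~\ref{thm:enum}. Put $h_1=\lceil\log n\rceil$ and
$\omega=\lceil n^{2\delta}\rceil$, where $\delta$ is a sufficiently small multiple of
$\alpha$. Regard the input as a node of height $h_1$, and split it as in Section~4
down to the segments at height $h_0$.

Each node of this upper tree passes to its parent its weight and an integer $z$
of about $\omega$ bits. This follows P\u{a}tra\c{s}cu's spill-over
technique~\cite{Patrascu}, but we compute the required offsets instead of
storing them. There are two versions of the construction. The {\em upper\/}
version rounds up and gives $J$. The {\em lower\/} version rounds down and gives $D$.

\paragraph{Ranges.}
Consider a node of height $h$, length $m$ and weight $\kappa$. Put $C=\binom m\kappa$
and $\gamma_h=8^hn2^{-\omega}=o(1)$. By a fixed procedure, compute from
$(h,m,\kappa)$ floating-point numbers $U^+$, $U^-$ of $O(\omega)$ bits such that
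\begin{equation}
Ce^{\gamma_h}\leqslant U^+\leqslant Ce^{2\gamma_h},\qquad
Ce^{-2\gamma_h}\leqslant U^-\leqslant Ce^{-\gamma_h}. \label{eq:U}
\end{equation}
For this it suffices to know $\ln x!$ to within $2^{-\omega}$ for three integers
$x\leqslant n$. If $x\leqslant\omega$, we compute $x!$ directly. Otherwise we use $\omega$ terms
of Stirling's series. Its error is at most the first omitted term, which is below
$\pi^{-2\omega}$. Thus $U^\pm$ are obtained in $\omega^{O(1)}$ steps. With standard
parallel arithmetic they are also obtained by shallow circuits of size
$\omega^{O(1)}$.

Define
\begin{equation*}
\lambda=\max\left(0,\lfloor\log U^+\rfloor-\omega\right),\qquad
S^+=\lfloor U^+2^{-\lambda}\rfloor,\qquad S^-=\lceil U^-2^{-\lambda}\rceil .
\end{equation*}
Write $S$ for $S^+$ or $S^-$, according to the version. Then
\begin{equation}
1\leqslant S\leqslant2^{\omega+1},\quad S2^\lambda\leqslant2C,\quad C<2^{\lambda+\omega+1},
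\quad\mbox{and}\quad 2^\lambda\leqslant2^{1-\omega}C\ \mbox{ if }\lambda>0.
\label{eq:facts}
\end{equation}
The node will have $z\in[S]$, and its subtree will emit at most $\lambda$ bits.

\paragraph{Encoding at a node.}
We divide $W_{m,\kappa}$ into at most $n+1$ {\em parts}, each with a nominal width
$\rho$. The parts receive consecutive intervals of integers, starting at $0$. An
interval has length $\lceil\rho\rceil$ in the upper version and
$\lfloor\rho\rfloor$ in the lower one. The value $z$ is the start of the relevant
interval plus a {\em position}, defined as follows.

For a segment, the parts are the labels $a$ of its type, and
$\rho=2^{\dim a-\lambda}$. The first $\max(0,\dim a-\lambda)\leqslant\omega$ bits of $Y$
give the position, least significant bit first. The remaining bits of $Y$ count
as the bits emitted by the segment.

For a higher node, the parts are the possible weights $j$ of the left child.
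We use primes for the quantities of the two children, and put
\begin{equation*}
e_j=\lambda-\lambda'-\lambda'',\qquad \rho_j=S'S''2^{-e_j},\qquad x=z'S''+z''\in[S'S''].
\end{equation*}
By (\ref{eq:U}), $U^+$ is at least the product of the children's values $U^+$,
each of which is at least $1$. The function $\max(0,y-\omega)$ is nondecreasing and
superadditive for $y\geqslant0$, so $e_j\geqslant0$. The position is
$\lfloor x2^{-e_j}\rfloor$. The node emits $x\bmod2^{e_j}$, written with
$\min(e_j,2\omega+2)$ bits.

We claim that
\begin{equation}
\sum\lceil\rho\rceil\leqslant S^+\ \mbox{ (upper version)},\qquad
\sum\lfloor\rho\rfloor\geqslant S^-\ \mbox{ (lower version)}. \label{eq:fit}
\end{equation}
For a segment, $2^\lambda\sum\rho=C$. For a higher node,
$2^\lambda\rho_j=(S'2^{\lambda'})(S''2^{\lambda''})$. Apply (\ref{eq:U}) to the
children, and use $\sum_jC'C''=C$ and $4\gamma_{h-1}=\gamma_h/2$. At every node
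this gives $2^\lambda\sum\rho\leqslant Ce^{\gamma_h/2}$ in the upper version, and
$2^\lambda\sum\rho\geqslant Ce^{-\gamma_h/2}$ in the lower one. Hence, respectively,
\begin{equation*}
2^\lambda\sum\rho\leqslant U^+-C\gamma_h/4,\qquad
2^\lambda\sum\rho\geqslant U^-+C\gamma_h/4 .
\end{equation*}
If $\lambda=0$, all widths are integers and rounding changes nothing. If
$\lambda>0$, rounding changes $\sum\rho$ by at most $n+1$, while (\ref{eq:facts})
gives $2^{-\lambda}C\gamma_h/4\geqslant8^{h-1}n\geqslant n+1$. The rounded sums are
integers, so (\ref{eq:fit}) follows.

\paragraph{The two injections.}
Pack the emitted bits by Lemma~\ref{lem:pack}, with one array for each height
$h_1,\ldots,h_0$. Read the result as an integer $y$, least significant bit first.
The index of the word is $z2^\lambda+y$, where $z$ and $\lambda$ belong to the root.

In the upper version, (\ref{eq:fit}) shows that $z\in[S^+]$ at every node, for
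every word. By induction at most $\lambda$ bits are emitted. So the index $J$ is
less than $N^+_{n,k}=S^+2^\lambda\leqslant U^+$. Decoding goes downwards. The weight and
$z$ identify the part, and hence the number of bits emitted at the node. At a
higher node, these bits and the position give $x$, and so the weights and values
of both children. At a segment, they give $(a,Y)$, and Lemma~\ref{lem:split} gives
the word.

In the lower version, run the same decoder on an arbitrary integer below
$N^-_{n,k}=S^-2^\lambda\geqslant U^-$. By (\ref{eq:fit}), every $z\in[S^-]$ lies in the
interval of a part with $\rho\geqslant1$. At a higher node this forces
$e_j\leqslant2\omega+2$. Any $e_j$ bits then give
$x<2^{e_j}\lfloor\rho_j\rfloor\leqslant S'S''$, so both children get values in their
ranges. At a segment it forces $\dim a\geqslant\lambda$, and any $\lambda$ bits
complete a valid $Y$. The decoder therefore reads exactly $\lambda$ bits in total and
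produces a word of weight $k$. This defines $D$. On that word the encoder retraces
the same steps with the same marks, so it is a left inverse of $D$.

The inequalities $N^-_{n,k}\leqslant\binom nk\leqslant N^+_{n,k}$ follow from injectivity. By
(\ref{eq:U}), both relative errors are at most
$4\gamma_{h_1}\leqslant32n^42^{-\omega}\leqslant2^{-n^\delta}$.

\paragraph{Cost.}
For the segments, the starts of the nonempty intervals form a table of
$2^{O(h_0)}$ records of $O(\omega)$ bits. The encoder searches it by label, and the
decoder by type and $z$. Building the table and applying Lemma~\ref{lem:lookup}
cost $(2^{O(h_0)}+n2^{-h_0})\,\omega^{O(1)}=O(n)$.

At a higher node we cannot afford to compute all the widths. However, almost all
of them are known in advance. If $m=0$ there is only one part. Otherwise let
$m'>0$ be the length of the left child. By (\ref{eq:facts}) and Hoeffding's
inequality for sampling without replacement~\cite{Hoeffding},
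\begin{equation*}
\rho_j\leqslant2^{\omega+3}\,\frac{C'C''}{C}\leqslant
2^{\omega+3}\exp\left(-\frac{2(j-\kappa m'/m)^2}{m'}\right).
\end{equation*}
Thus $0<\rho_j<1$ outside a window of $O(\sqrt{2^h\omega})$ values of $j$. There
the intervals all have length $1$ in the upper version, and length $0$ in the
lower one. We compute the widths inside the window and their prefix sums. From
these we find the start of a given interval, or the interval containing a given
$z$, at cost $2^{h/2}\omega^{O(1)}$. The total over the tree is
\begin{equation*}
\sum_{h>h_0}2^{h_1-h}\,2^{h/2}\omega^{O(1)}=n\,2^{-h_0/2}\omega^{O(1)}=O(n).
\end{equation*}

The array of height $h>h_0$ has $O(\omega2^{h_1-h})$ cells. The last array consists
of the strings $Y$, left in place with their emitted bits marked, and has $O(n)$
cells. So packing costs $O(n)$. Placing or extracting the field $z$ of the root
also costs $O(n)$. There are $O(\log n)$ stages, each of them shallow. This
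completes the proof of Theorem~\ref{thm:enum}.

\subsection{Adaptive Coder}
To prove Theorem~\ref{thm:adapt}, it remains to encode the weight cheaply. Its
estimated distribution is $\pi_k=\binom nkP_{KT}(w|u)$, where $w\in W_{n,k}$. We have
\begin{equation*}
\frac{\pi_{k+1}}{\pi_k}=\frac{(n-k)(k+s+1/2)}{(k+1)(n-k+t-s-1/2)} .
\end{equation*}
The numerator minus the denominator equals $(n-k)(s-1/2)-(k+1)(t-s-1/2)$, which
is linear in $k$. We can therefore split $\{0,\ldots,n\}$ explicitly into at most
two intervals on which $\pi$ is monotone.

On each interval we use Birg\'e's geometric partition~\cite{Birge}. Number the
elements $0,1,\ldots$ from the end where $\pi$ is largest. Cut the interval into
$O(\log n)$ cells, the cell starting at $x$ having $1+\lfloor x/16\rfloor$ elements
(the last may have fewer). Replace $\pi$ on each cell by its first value. At most
$\frac{17}{16}(X+1)$ elements lie in cells that start at or before $X$. Summation by
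parts shows that the replacement multiplies the total mass by at most $17/16$.

Using Stirling's series, compute for each cell a dyadic number of $O(\log n)$
bits that exceeds its value by between $n^{-2}$ and $2n^{-2}$. Let $q_k$ be $7/8$ of
the number for the cell containing $k$. Then
\begin{equation*}
q_k\geqslant\tfrac78\max(\pi_k,n^{-2}),\qquad \sum_kq_k\leqslant1 .
\end{equation*}
The sequence $q_k$ is constant on each cell, so its partial sums are computed in
$\log^{O(1)}n$ steps.

Encode $k$ by the Gilbert--Moore code~\cite{GM}, that is, by the first
$\lceil-\log q_k\rceil+1$ bits of $\sum_{j<k}q_j+q_k/2$. It is decoded by binary
search. Both operations take $\log^{O(1)}n$ steps or gates. Then append the
$\lceil\log N^+_{n,k}\rceil$ bits of $J(w)$, using Lemma~\ref{lem:route} in the
circuit. The total length is less than
\begin{equation*}
-\log q_k+\log N^+_{n,k}+3\leqslant-\log P_{KT}(w|u)+3+\log\tfrac87+o(1),
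\end{equation*}
which proves Theorem~\ref{thm:adapt}.

\subsection{Coder for Finite-State Sources}
We now prove Theorem~\ref{thm:fs}. Consider a distribution on a bounded number of
outcomes, known to within $n^{-4}$. It can be {\em rounded\/} to a dyadic distribution
of $O(\log n)$ bits in which each probability is at least $n^{-4}$, and at least
$1-n^{-2}$ times its true value. We first round $\theta$ in this way, which
increases $-\log P_\theta(w)$ by at most $O(1/n)$.

Cut $w$ into $M=\lceil n2^{-h_0}\rceil$ segments and apply Lemma~\ref{lem:split}. Let
$(a_i,Y_i)$ be the results, and let $x_0,\ldots,x_M$ be the states at the
boundaries. Let $q(a|x)$ be the probability that a segment of the given length,
started in state $x$, has label $a$. Given $x$, all words with this label are
equally likely. Therefore
\begin{equation}
-\log P_\theta(w)=-\sum_{i=1}^M\log q(a_i|x_{i-1})+\sum_{i=1}^M|Y_i| .
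\label{eq:factor}
\end{equation}

We feed $O(M\log n)$ bits to a binary arithmetic coder, in $O(\log n)$ rounds. The
first round contains the bits of $x_1,\ldots,x_M$. It uses only $O(1)$ different
conditional probabilities. The next round contains the first bit of every label,
the one after it the second bit of every label, and so on.

Given the states, the labels are independent. So the conditional probability of a
bit of $a_i$ depends only on the length of the segment, on $x_{i-1}$ and $x_i$,
and on the earlier bits of $a_i$. All these are known before the round begins.
Hence both parties can fetch the probabilities for a whole round by
Lemma~\ref{lem:lookup}. The table of these probabilities is computed from $\theta$
exactly and then rounded. This takes $2^{O(h_0)}\log^{O(1)}n$ steps, which is
$O(\sqrt n)$ if $\alpha$ is small.

An arithmetic coder with registers of $O(\log n)$ bits~\cite{Rissanen} processes
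a round in $M\log^{O(1)}n$ steps. With a large enough constant in the register
length, truncation shrinks its interval by a factor no worse than $1-n^{-2}$ per
bit. Output the name of a largest dyadic subinterval of the final interval.
This string has length at most
\begin{equation*}
-\sum_i\log q(a_i|x_{i-1})+2+o(1),
\end{equation*}
and never more than $O(M\log^2n)$. It is decoded correctly whatever follows it,
and the decoder finds its length by encoding the labels again.

We append the bits of all the $Y_i$, using Lemma~\ref{lem:route} in the circuit.
By (\ref{eq:factor}) this gives (\ref{eq:known}). The splitting and the packing cost
$O(n)$. All other work costs $(M+\sqrt n)\log^{O(1)}n=o(n)$, even after conversion
to circuits.

For (\ref{eq:univ}) we use a standard two-part code. The labels do not depend on
$\theta$, and they give the type of $w$ in $M\log^{O(1)}n$ steps. For each state let
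$\hat\theta$ be the empirical distribution of the letters read in it (uniform if
there are none). Choose a most frequent letter $y^*$, and put
\begin{equation*}
\theta(y)=\frac1n\left(\left\lfloor\sqrt{n\hat\theta(y)}\right\rfloor+1\right)^2
\qquad(y\neq y^*),
\end{equation*}
with the remaining mass on $y^*$. This is described by a fixed-length header of
$\frac{\sigma-1}2\log n+O(1)$ bits per state.

For $y\neq y^*$ we have $(\theta(y)-\hat\theta(y))^2/\theta(y)\leqslant4/n$. Also
$\theta(y^*)=\hat\theta(y^*)-O(n^{-1/2})\geqslant1/(2\sigma)$. So the $\chi^2$
divergence of $\hat\theta$ from $\theta$ is $O(1/n)$, and so is the relative entropy.
Hence $-\log P_\theta(w)$ is within $O(1)$ of its minimum over all parameters.
The header followed by $\psi_\theta(w)$ satisfies (\ref{eq:univ}). Since the coder
above takes $\theta$ as an input, the cost remains $O(n)$.

\section{Concluding Remarks}
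The constants in our cost bounds are very large, especially in the routing
circuit. The constructions are not meant to compete with the coder
of~\cite{Reznik} on blocks of $8$ to $16$ bits. They also read a whole block before
producing output, and they use memory linear in its length.

The index $J$ is not lexicographic, and its range may exceed $\binom nk$ by a
fraction $2^{-n^\delta}$. We do not know whether an exact bijection between
$W_{n,k}$ and $[\binom nk]$, or an exact Huffman block code for every memoryless
source, has linear-size circuits. For arbitrary codes, Theorem~\ref{thm:any}
shows that a polynomially small excess is the best that linear size can
guarantee in (\ref{eq:match}).

\appendix
\section{Proof of Theorem 2}
Put $C_k=\binom nk$. The {\em mass\/} of a set of codewords is the sum of $2^{-\ell}$
over their lengths $\ell$. By the Kraft--McMillan inequality, $\phi$ has total mass
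at most $1$.

\subsection{Choice of code lengths}
Let $b=\lceil\log(8/\varepsilon)\rceil$. Then $b^2=o(n)$, and Theorem~\ref{thm:enum}
gives $N^+_{n,k}\leqslant(1+2^{-b-1})C_k$. Call a group {\em large\/} if $C_k\geqslant2^b$, and
{\em small\/} otherwise. Since $C_k\geqslant2^{\min(k,n-k)}$, there are at most $2b$ small
groups, with at most $2^{2b}$ words in all.

First replace the lengths in each group by at most two consecutive integer
values, keeping their sum. By convexity the mass does not increase.

Next we make the total mass at most $1-2^{-2n-1}$. If some large group contains a
length $\leqslant2n$, we add one bit to a shortest codeword of that group, and this
suffices. Otherwise all lengths $\leqslant2n$ belong to small groups, and they take at
most $4b$ values. So there is an integer $0\leqslant L\leqslant4b(2b+2)$ such that no length
lies in $(L,L+2b+2]$. The mass of the lengths $\leqslant L$ is a multiple of $2^{-L}$
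smaller than $1$. The other lengths have mass at most
$2^{-L-2}+2^{-n}\leqslant2^{-L-1}$. The total is thus already at most $1-2^{-L-1}$.

Now truncate all lengths at $3n+1$. This adds mass at most $2^{-2n-1}$, so the
total is at most $1$. Group $k$ now has $n_k\geqslant1$ codewords of some length
$\ell_k$, and its other codewords have length $\ell_k+1$.

Finally we make room for the indices $J$, and round the counts to multiples of a
{\em unit\/} $v_k$. For a small group $N^+_{n,k}=C_k$, and we put $v_k=1$, $T_k=C_k$ and
$n_k'=n_k$. For a large group let $v_k=2^{\lfloor\log C_k\rfloor-b}$. If $n_k<2v_k$,
add one bit to these $n_k$ codewords, so that $\ell_k$ increases by one and $n_k$
becomes $C_k$. Then put
\begin{equation*}
T_k=v_k\left(\lceil C_k/v_k\rceil+1\right),\qquad
n_k'=v_k\left(\lfloor n_k/v_k\rfloor-2\right)\geqslant0 .
\end{equation*}
Since $v_k>2^{-b-1}C_k$, we have $N^+_{n,k}\leqslant T_k\leqslant C_k+2v_k$.

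In every group, give the length $\ell_k$ to the indices below $n_k'$, and the
length $\ell_k+1$ to the other indices below $T_k$. Their mass is
\begin{equation*}
(n_k'+T_k)\,2^{-\ell_k-1}\leqslant(n_k+C_k)\,2^{-\ell_k-1},
\end{equation*}
so it has not increased. A word $w$ will receive the codeword of the index $J(w)$.

In a small group the sum of lengths has not increased. In a large group at most
$T_k-n_k'\leqslant C_k-n_k+5v_k$ words receive the greater length. Over all the steps,
the sum of lengths in such a group has increased by at most
$1+2v_k+5v_k\leqslant8\cdot2^{-b}C_k\leqslant\varepsilon C_k$. This proves (\ref{eq:match}).

\subsection{Construction of the circuits}
As in~\cite{Reznik}, each group now has at most two nonempty subgroups, each with
a single code length. Subgroup $g$, of length $\ell_g$, consists of
$M_g\leqslant2^{b+2}$ units of $v_g$ indices. One unit has mass $2^{-x_g}$, where
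$x_g=\ell_g-\log v_g\geqslant0$.

Order the subgroups by decreasing $x_g$. Give them intervals of lengths
$M_g2^{-x_g}$ from left to right, beginning at $0$. Start each at the first
available multiple of $2^{-x_g}$, say $\beta_g=B_g2^{-x_g}$. Rounding up to a fine
dyadic grid and then to a coarser one is the same as rounding up once to the
coarser one. So, by induction, the interval of $g$ ends at the total mass of the
subgroups up to $g$, rounded up to a multiple of $2^{-x_g}$. It follows that all
intervals lie in $[0,1)$, and that
\begin{equation*}
B_g+M_g\leqslant\sum_{g'}M_{g'}\leqslant(n+1)\,2^{b+3}.
\end{equation*}

The codeword of the $i$-th index of subgroup $g$ (counting from $0$) is the
$x_g$-bit expansion of $B_g+\lfloor i/v_g\rfloor$, followed by the $\log v_g$ low bits
of $i$. The first part is a field of $b'=O(b+\log n)$ bits, padded with leading
zeros. The second part consists of the low bits of $J(w)$, moved into place by
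Lemma~\ref{lem:route}. Their order depends only on $g$, and any order fills the
same dyadic unit. Hence we have a prefix code.

All parameters of a group or subgroup fit in $O(b')$ bits. Every Boolean function
of $d$ variables has a circuit of size $O(2^d/d)$ and depth $O(d)$, by Shannon's
construction~\cite{Shannon}. So the parameters are obtained from $k$, or from $g$,
with $O(nb'/\log n)$ gates. The rest of the encoder has size $O(n)$.

The decoder reads its $O(n)$ input bits as a number $\xi\in[0,1)$, and looks for the
last $\beta_g\leqslant\xi$. Each $\beta_g$ has at most $b'$ significant bits. So $\xi$ may
first be truncated to a floating-point number with $b'$ significant bits. We then
use binary search. Its threshold at step $d+1$ is a function of the $d$ earlier
outcomes, and all thresholds together cost
\begin{equation*}
\sum_{1\leqslant d\leqslant\log n+O(1)}O\left(b'2^d/d\right)=O(nb'/\log n)
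\end{equation*}
gates. Knowing $g$, the decoder extracts the short field, routes the low bits
back, and inverts $J$. All these circuits are shallow, and (\ref{eq:size}) follows.

\subsection{Lower bound}
If $\varepsilon>n^{-2}$, then (\ref{eq:size}) is $O(n)$ and the lower bound is trivial.
Let $\varepsilon\leqslant n^{-2}$. Put $K=\{k:n/4\leqslant k\leqslant3n/4\}$ and
$Q=\lfloor1/(8\varepsilon)\rfloor$. Note that $C_k\geqslant1/\varepsilon$ for $k\in K$.

For each vector $(j_k)_{k\in K}$ of positive integers with sum $Q$ we construct a
code $\phi$. Let $\mu_k=j_k/(Q+1/2)$. In group $k\in K$, start with all lengths zero
and repeatedly add one to a smallest length, until the mass is at most $\mu_k$.
Each step removes at most a fraction $1/C_k$ of the mass, so the final mass is at
least $(1-\varepsilon)\mu_k$. Since $\sum\mu_k<1$, we can complete the code by giving
long codewords to the other groups.

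Let $f$ be the piecewise linear function that equals $2^{-x}$ at the integers. It
is convex and decreasing, and $f'\geqslant-f$. Hence
$f(x+\varepsilon)\geqslant(1-\varepsilon)f(x)$. The mass of $\phi$ on group $k\in K$ is
exactly $C_kf(\bar\ell_k(\phi))$. If $\psi$ satisfies (\ref{eq:match}), then by
Jensen's inequality its mass on this group is at least
\begin{equation*}
C_kf\left(\bar\ell_k(\phi)+\varepsilon\right)\geqslant(1-2\varepsilon)\mu_k .
\end{equation*}

For two different vectors, the coordinatewise maximum has sum at least $Q+1$. A
code $\psi$ serving both would have mass at least
$(1-2\varepsilon)(Q+1)/(Q+1/2)>1$, which is impossible. So we need at least
\begin{equation*}
\binom{Q-1}{|K|-1}=2^{\Omega(n\log(1/\varepsilon))}
\end{equation*}
different encoders. There are $2^{O(Z\log Z)}$ circuits of size at most $Z$. As
$\log(1/\varepsilon)\leqslant n$, some $\phi$ requires
$Z=\Omega(n\log(1/\varepsilon)/\log n)$.

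\section{Construction of the Routing Circuit}
We prove Lemma~\ref{lem:route}. The network follows Pippenger's recursive
design~\cite{Pippenger}. To set its switches with $O(N)$ gates, we run one round of
his procedure and pass the unresolved requests to a smaller quotient graph.

Let $V_j=(\mathbb Z/2^j\mathbb Z)^2$. Consider the four maps that take $(x,y)$ to
\begin{equation*}
(x+2y,\,y),\quad(x+2y+1,\,y),\quad(x,\,y+2x),\quad(x,\,y+2x+1),
\end{equation*}
and their inverses. They define the $8$-regular Margulis--Gabber--Galil graph, whose
second eigenvalue is at most $5\sqrt2$~\cite[Theorem~8.2]{HLW}. Add eight copies of
the identity. The average of these sixteen permutations is a symmetric operator
of norm at most $0.95$ on functions with mean zero.

Take all compositions of a fixed, sufficiently large length. We obtain
permutations $\pi_1,\ldots,\pi_d$, with $d$ a constant power of $16$, whose average
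$G$ has norm at most $1/80$ on functions with mean zero. These permutations
commute with the reduction $V_j\to V_{j-1}$, which we write as $a\mapsto\bar a$.
We call the pair $(a,e)$ an {\em edge\/} from $a$ to $\pi_e(a)$.

\subsection{Concentration of a sparse set}
We claim that, given $A\subseteq V_j$ with $|A|\leqslant|V_j|/32$, a circuit of size
$O(4^j)$ and depth $O(j+1)$ can choose at least $d/4$ edges from each $a\in A$ so
that at most $d/16$ chosen edges enter any vertex.

If $j\leqslant2$, then $A$ is empty. Otherwise let $F$ be the set of vertices entered by
more than $d/16$ edges from $A$. On $F$ the function $G\mathbf 1_A$ exceeds its mean
by more than $1/32$. Hence $|F|/32^2\leqslant|A|/80^2$. Let $A'$ consist of those $a\in A$
that have more than $3d/4$ edges into $F$. Exactly $d|F|$ edges enter $F$, so
\begin{equation*}
|A'|\leqslant\tfrac43|F|\leqslant|A|/4\leqslant|V_{j-1}|/32 .
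\end{equation*}

Apply the claim recursively to the image of $A'$ in $V_{j-1}$. For $a\in A'$,
choose $(a,e)$ exactly when $(\bar a,e)$ was chosen. For $a\in A\setminus A'$, choose
all edges from $a$ that avoid $F$. Every $a\in A$ gets at least $d/4$ edges.

A vertex outside $F$ receives at most $d/16$ edges, by the definition of $F$. A
vertex $v\in F$ receives chosen edges only from $A'$. These have distinct indices
$e$, because the $\pi_e$ are permutations. They therefore reduce to distinct chosen
edges into $\bar v$, and there are at most $d/16$ of those. Apart from the recursive
call we use $O(4^j)$ gates and constant depth, which proves the claim.

Now take an array of $N=4^jd/4$ cells, of which at most $N/(8d)$ are marked. Assign
$d/4$ cells to each vertex of $V_j$, and let $A$ be the set of vertices holding a
mark. Then $|A|\leqslant|V_j|/32$. Send the marked cells of each vertex along distinct
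chosen edges, and give each receiving vertex $d/16$ output cells. This moves the
marked cells, together with their marks, to distinct cells of an array of size
$N/4$. It uses $O(N)$ gates and depth $O(\log N)$.

\subsection{Routing between arbitrary sets}
We may assume that $N$ is a power of $4$ and that $N\geqslant d$, since bounded $N$ is
trivial. Identify $[N]$ with $V_{\log_4N}$. Using longer compositions, take a
constant number of permutations whose average $G'$ has norm at most $1/(8d)$ on
functions with mean zero. For each of these permutations $\pi$ in turn, match
every unmatched $a\in A$ with $\pi(a)$, if the latter is an unmatched element of $B$.

The remaining sets $A_1$ and $B_1$ have a common size $\nu$, and no edge leads from
$A_1$ to $B_1$. Therefore
\begin{equation*}
0=\langle\mathbf 1_{B_1},G'\mathbf 1_{A_1}\rangle\geqslant\frac{\nu^2}N-\frac{\nu}{8d},
\end{equation*}
and so $\nu\leqslant N/(8d)$. Concentrate $A_1$ and $B_1$ into two arrays of size $N/4$,
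and route recursively between their images. Data from $A_1$ pass through the first
concentrator, then through the recursive network, and then backwards through
the second concentrator.

One level of the recursion has size $O(N)$ and depth $O(\log N)$. The totals are
$O(N)$ and $O(\log^2N)$. The switch settings depend only on $A$ and $B$, and they
define disjoint paths in a network of bounded degree. Data can therefore be sent
along these paths in either direction. This proves Lemma~\ref{lem:route}.

\end{document}
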